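# Iterative Least Squares for Matrix Factor Models from Random Projections: Overestimated Factor Numbers and Weak Factors

Claude

*Autonomous unpublished manuscript*

He, Zhao and Zhou (2023) estimate the loadings of a $p_1\times p_2$ matrix factor model by an iterative least squares algorithm started from two projection matrices. Their convergence theorem requires projections better aligned with the loadings than random ones, the exact numbers of factors, and pervasive factors. We remove all three requirements without changing the iteration. Under their moment conditions, Gaussian projections and any fixed upper bounds on the factor numbers suffice. For weak factors of any fixed rank, we prove that a bounded number of iterations suffices under arbitrary errors, subject only to a bound on their spectral norm. When $p_1\asymp p_2$ and the sample size is at least a constant multiple of the dimensions, the critical signal strength over dependent sub-Gaussian errors is $(p_1p_2)^{1/2+o(1)}$, the square root of the pervasive strength. For a single factor and unequal dimensions, the critical strength is $p_1^{1-\gamma}p_2^{\gamma}$, where $\gamma=(\sqrt5-1)/2$.

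## 1 Introduction

Many panels in economics and finance consist of one table per period. The matrix factor model of Wang, Liu and Chen (2019) describes such data by
$$X_t=\mathbf R F_t\mathbf C^\top+E_t,\qquad t=1,\dots,T,$$
where $\mathbf R$ is $p_1\times k_1$, $\mathbf C$ is $p_2\times k_2$, $F_t$ holds the factors and $E_t$ is the idiosyncratic error. Chen and Fan (2023) estimate the loadings by principal components, and Yu et al. (2022) sharpen the rate by a projection step. Zhang and Xia (2018), Barigozzi et al. (2022) and Han et al. (2024) study projection methods for tensors. Hou, Gao and Tsay (2026) treat weak loadings. These procedures all begin with a spectral estimator.

He, Zhao and Zhou (2023), abbreviated HZZ, avoid the spectral step. Building on the diversified projections of Fan and Liao (2022), they start from weight matrices $W_i\in\mathbb R^{p_i\times m_i}$ and alternate least squares updates, each costing $O(Tp_1p_2)$. Their main result (Theorems 3.1, 3.2 and 3.4) bounds the loading error at every iteration. It assumes pervasive factors, $m_i=k_i$, and
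$$\nu_{\min}^2(W_1^\top\mathbf R/p_1)\gg 1/p_1,\qquad \nu_{\min}^2(W_2^\top\mathbf C/p_2)\gg\max(1/p_2,1/T).\tag{1.1}$$
For weights with independent, standardized entries the left sides are $O_p(1/p_1)$ and $O_p(1/p_2)$. Thus (1.1) excludes random projections, although HZZ report that Gaussian weights perform well.

Two other lines of work are close to ours. For vector factor models, overestimated factor numbers are studied by Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao et al. (2026). For tensors, Richard and Montanari (2014) predicted the threshold of randomly started power iteration, and Huang et al. (2022) and Wu and Zhou (2024) proved and refined it. Those results follow a single vector under independent Gaussian noise, and Wu and Zhou list higher rank and non-Gaussian noise as directions for further work. The HZZ iteration updates two blocks of vectors. Its matrix normalizations may be nearly singular, and its surplus columns fit the noise. We know of no earlier guarantee for it from a random start.

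We make three contributions. First, under the moment conditions of HZZ, we prove convergence from Gaussian weights for all fixed $m_i\ge k_i$, uniformly over the iterations. Second, and this is our main result, we allow weak factors and make no distributional assumption on the errors. Third, we prove a lower bound showing that the required exponent of factor strength cannot be lowered when $p_1\asymp p_2$. For one factor the lower bound is exact at every aspect ratio.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

We use the following notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an $n\times m$ matrix $Y$, $\nu_{\min}(Y)$ is the least of its $\min(n,m)$ singular values, and $P_Y$ is the projection onto its column space. We put $P_Y^\perp=I-P_Y$, $|Y|=(Y^\top Y)^{1/2}$ and $\operatorname{pol}(Y)=Y|Y|^+$. Time averages are written $\langle Z_t\rangle=T^{-1}\sum_tZ_t$. The relation $a\lesssim b$ means $a=O_p(b)$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$. Throughout, $p=\max(p_1,p_2)$, the integers $m_i\ge k_i\ge1$ are fixed, and $p_1,p_2\to\infty$.

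## 2 Estimation via Random Projections

### 2.1 The iteration

Write the model as
$$X_t=\lambda UF_tV^\top+E_t,\qquad U^\top U=I_{k_1},\quad V^\top V=I_{k_2},$$
with deterministic $U$, $V$ and $\lambda>0$. Pervasive factors correspond to $\mathbf R=\sqrt{p_1}U$, $\mathbf C=\sqrt{p_2}V$ and $\lambda^2=p_1p_2$.

Let $W_1,W_2$ have independent $N(0,1)$ entries, independent of the data. Put $A_0=W_1/\sqrt{p_1}$ and $B_0=W_2/\sqrt{p_2}$. For $s\ge0$ compute
$$\hat F_{t,s}=A_s^\top X_tB_s,\qquad A_{s+1}=\operatorname{pol}\langle X_tB_s\hat F_{t,s}^\top\rangle,\qquad B_{s+1}=\operatorname{pol}\langle X_t^\top A_{s+1}\hat F_{t,s}\rangle.\tag{2.1}$$
The matrices $\sqrt{p_1}A_s$ and $\sqrt{p_2}B_s$ are exactly the iterates of Algorithm 1 of HZZ whenever the inverses in their formulas exist.

### 2.2 The estimation of loading spaces

Let $\hat U_s$ be $A_s$ times the $k_1$ leading eigenvectors of the $m_1\times m_1$ matrix $\langle\hat F_{t,s}\hat F_{t,s}^\top\rangle$. Define $\hat V_s$ in the same way from $B_s$ and $\langle\hat F_{t,s}^\top\hat F_{t,s}\rangle$. This reduction does not feed back into (2.1), and Section 3.4 estimates $k_1,k_2$ from the same small matrices. Our losses are
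$$d_{1,s}=\|P_{\hat U_s}^\perp U\|,\qquad d_{2,s}=\|P_{\hat V_s}^\perp V\|.$$
For $\hat{\mathbf R}=\sqrt{p_1}\hat U_s$ and a suitable orthogonal $H$, the loss $p_1^{-1}\|\hat{\mathbf R}-\mathbf RH\|_F^2$ used by HZZ is at most $2k_1d_{1,s}^2$.

## 3 Theoretical Properties

### 3.1 Pervasive factors

**Assumption 3.1.** The matrices $\langle F_tF_t^\top\rangle$ and $\langle F_t^\top F_t\rangle$ converge in probability to constant positive definite matrices.

**Assumption 3.2.** There is a constant $c$ such that, for all $t$ and all deterministic unit vectors $a,a',b,b'$,
$$\mathbb E(a^\top E_tb)^2\le c,\qquad \operatorname{Var}\langle a^\top E_tb\;a'^\top E_tb'\rangle\le c/T,\qquad \mathbb E\|\langle F_t\,a^\top E_tb\rangle\|^2\le c/T.$$

Both follow from Assumptions 3.1, 3.2 and 3.4(1) of HZZ, because a covariance matrix with bounded absolute row sums has bounded spectral norm. For sharper rates we use a tail condition that allows dependence across rows, columns and time.

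**Assumption 3.3.** Conditionally on the factors, $\mathbb E\exp\{\sum_t\operatorname{tr}(Z_t^\top E_t)\}\le\exp(c\sum_t\|Z_t\|_F^2)$ for all matrices $Z_1,\dots,Z_T$.

**Theorem 3.1.** *Let $\lambda^2=p_1p_2$ and $T\to\infty$, and let Assumptions 3.1 and 3.2 hold. With probability tending to one,*
$$d_{i,s}\le\delta_i+\varrho^{\,s}\qquad\text{for all }s\ge1,\ i=1,2.$$
*Here $\varrho,\delta_1,\delta_2$ do not depend on $s$, $\varrho=O_p(T^{-1/2}+p_1^{-1/2})$, and*
$$\delta_1^2=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1}+\frac{\mathbf 1\{m_2>k_2\}}{Tp_1}\Big).$$
*If Assumption 3.3 also holds, then for all fixed $m_i\ge k_i$,*
$$\sup_{s\ge3}d_{1,s}^2=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}\Big).\tag{3.1}$$
*The bounds for $\delta_2$ and $d_{2,s}$ follow by exchanging the indices.*

For $m_i=k_i$, the bound on $\delta_1^2$ is the limiting rate of the recursion in Theorem 3.4 of HZZ, now obtained without (1.1). Rate (3.1) is that of Yu et al. (2022), who use a spectral start and the true factor numbers. Here three iterations reach it from an uninformative start.

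### 3.2 Weak factors

Define
$$\eta^2=\sup_{\|a\|=\|b\|=1}\langle(a^\top E_tb)^2\rangle,\qquad \xi_1=\|\langle E_tVF_t^\top\rangle\|,\qquad \xi_2=\|\langle E_t^\top UF_t\rangle\|.$$
Thus $\sqrt T\eta$ is the spectral norm of the error tensor. The ratio $\xi_1/\lambda$ is the order of the error in the infeasible regression for $U$ that knows both $V$ and the factors. The next condition is Assumption 2.3(4) of HZZ, required here only with high probability.

**Assumption 3.4.** For a constant $\kappa$, the eigenvalues of $\langle\operatorname{vec}(F_t)\operatorname{vec}(F_t)^\top\rangle$ lie in $[\kappa^{-1},\kappa]$ with probability tending to one.

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$ and put $s_\epsilon=3+\lceil\log_4(1/\epsilon)\rceil$. Suppose that Assumption 3.4 holds and that, with probability tending to one,*
$$\lambda^2\ge p^{\epsilon}\sqrt{p\,p_2}\;\eta^2.\tag{3.2}$$
*Then there is a constant $C=C(\kappa,m_1,m_2)$ such that, with probability tending to one,*
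$$d_{i,s}\le C\Big(\frac{\xi_i}{\lambda}+\frac{\eta^2}{\lambda^2}\Big),\qquad i=1,2,\tag{3.3}$$
*for all $s\ge s_\epsilon$.*

The errors may be deterministic, degenerate or dependent on the factors, and $T$ need not diverge. By transposing the data one can always arrange $p_1\ge p_2$, and then $\sqrt{pp_2}=\sqrt{p_1p_2}$.

A direct perturbation argument does not give this result. The signal in $\hat F_{t,0}$ has size $\lambda/\sqrt{p_1p_2}$, so under (3.2) the first factor estimates can consist almost entirely of noise.

**Corollary 3.1.** *Under Assumptions 3.3 and 3.4, if $\lambda^2\ge p^{\epsilon}\sqrt{pp_2}\,(1+p/T)$, then*
$$\sup_{s\ge s_{\epsilon/2}}d_{i,s}=O_p\Big(\frac1\lambda\sqrt{\frac{p_i}{T}}+\frac{1+p/T}{\lambda^2}\Big).$$

### 3.3 Sharpness of the threshold

Put $\gamma=(\sqrt5-1)/2$ and $p_*=p_1^{1-\gamma}p_2^{\gamma}$.

**Theorem 3.3.** *(1) Let the factors be deterministic and satisfy Assumption 3.4. Let $T\ge C_0p$, where $C_0$ is a sufficiently large constant. There are Gaussian errors satisfying Assumption 3.3 such that, whenever $1\le\lambda^2=o(p_*)$,*
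$$\sup_{s\ge0}\big(\|U^\top A_s\|+\|V^\top B_s\|\big)\to0\quad\text{in probability}.$$

*(2) Let $k_1=k_2=m_1=m_2=1$, let Assumption 3.4 hold, and suppose $\eta^2p_*/\lambda^2\to0$ in probability. Then, with probability tending to one, (3.3) holds for all $s\ge C\log\log p$.*

Take $p_1\asymp p_2$, $T\ge C_0p$ and $\lambda^2=(p_1p_2)^\alpha$, so that HZZ treat $\alpha=1$. For every fixed $m_i\ge k_i$, the algorithm succeeds for all errors satisfying Assumption 3.3 if $\alpha>1/2$. If $0\le\alpha<1/2$, it fails for some of these errors, however long it runs.

### 3.4 Determining the number of factors

Put $\theta=1/\log\min(T,p_1,p_2)$. Let $\hat k_{1,s}$ count the eigenvalues of $\langle\hat F_{t,s}\hat F_{t,s}^\top\rangle$ that exceed $\theta$ times the largest one. Define $\hat k_{2,s}$ similarly.

**Theorem 3.4.** *Let $T\to\infty$. With probability tending to one, $(\hat k_{1,s},\hat k_{2,s})=(k_1,k_2)$ for all $s\ge1$ in the setting of Theorem 3.1, and for all $s\ge s_\epsilon$ in the setting of Theorem 3.2.*

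## 4 Discussion

The iteration (2.1) needs no information about the loadings and only upper bounds on the factor numbers. Three limitations remain.

First, for several factors and dimensions of different orders, there is a gap between the necessary strength $p_*$ and the sufficient strength $p^\epsilon\sqrt{pp_2}$. We also have no lower bound for $T\ll p$.

Second, Theorem 3.3(1) concerns this algorithm and the worst errors in a class. It is not an information-theoretic bound, and spectral methods tolerate weaker signals under white noise (Zhang and Xia, 2018).

Third, all our factors have strengths of the same order. Factors of unequal strength need a separate analysis.

# Supplementary Materials

## S1 Proofs of the main theorems

For $Z\in\{X,F,E\}$ write $\Phi_Z(Q)=\langle Z_tQZ_t^\top\rangle$ and $\Psi_Z(Q)=\langle Z_t^\top QZ_t\rangle$. One iteration maps $(A,B)$ to
$$A'=\operatorname{pol}\{\Phi_X(BB^\top)A\},\qquad B'=\operatorname{pol}\{\Psi_X(J)B\},\qquad J=A'A^\top.$$
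Multiplying $A$ or $B$ on the right by an orthogonal matrix changes neither $J$ nor any later column space. We repeatedly use the expansions
$$\begin{aligned}\Phi_X(Q)&=\lambda^2U\Phi_F(V^\top QV)U^\top+\lambda U\langle F_tV^\top QE_t^\top\rangle+\lambda\langle E_tQVF_t^\top\rangle U^\top+\Phi_E(Q),\\ \Psi_X(Q)&=\lambda^2V\Psi_F(U^\top QU)V^\top+\lambda V\langle F_t^\top U^\top QE_t\rangle+\lambda\langle E_t^\top QUF_t\rangle V^\top+\Psi_E(Q).\end{aligned}\tag{S.1}$$
We call the four terms I–IV, also after multiplying them by a matrix on the right. Terms II and III are linear in the matrices $\Xi_{ij}=\langle F_{t,ij}E_t\rangle$. Put $\zeta=\max_{ij}\|\Xi_{ij}\|$. When $\langle\|F_t\|^2\rangle$ is bounded, the Cauchy–Schwarz inequality gives
$$\zeta,\ \xi_1,\ \xi_2\le C\eta,\qquad \|\Phi_E(Q)\|\le\eta^2\|Q\|_*,\qquad\|\Psi_E(Q)\|\le\eta^2\|Q\|_*.\tag{S.2}$$
Every $Q$ below has bounded rank. Finally, put $a_s=\|P_{A_s}^\perp U\|$ and $b_s=\|P_{B_s}^\perp V\|$.

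Under Assumption 3.3, the sum $\sum_tg_t\,a^\top E_tb$ is sub-Gaussian for all unit vectors $a,b,g$, conditionally on the factors. A union bound over $1/6$-nets of the three spheres gives the first bound below, and second moments give the other:
$$\eta^2\lesssim1+p/T,\qquad \xi_i\lesssim\sqrt{p_i/T}.\tag{S.3}$$

### S1.1 Proof of Theorem 3.1

*Moment bounds.* Consider the four-linear form $\langle a^\top E_tb\;a'^\top E_tb'\rangle$. Its mean is at most $c$ in absolute value on unit vectors. Restrict the four arguments to subspaces of dimensions $n_1,\dots,n_4$ that are independent of the data. By Assumption 3.2, the centered form then has Frobenius norm $O_p(\sqrt{n_1n_2n_3n_4/T})$. The same reasoning applies to the bilinear forms $\Xi_{ij}$. In particular,
$$\xi_i\lesssim\sqrt{p_i/T},\qquad\zeta\lesssim\lambda/\sqrt T,\qquad\eta^2\lesssim1+\lambda^2/\sqrt T.\tag{S.4}$$
Also, uniformly over $Q$ of bounded rank and norm,
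$$\|\Phi_E(Q)U\|\lesssim1+\sqrt{p_1/T}+p_2\sqrt{p_1/T}\,\|Q-P_V\|.\tag{S.5}$$
The symmetric bound holds for $\Psi_E(Q)V$.

*The first iteration.* The matrices $Z_1=U^\top W_1$ and $Z_2=V^\top W_2$ are independent and standard Gaussian. Put $M=\Phi_F(Z_2Z_2^\top)$, whose eigenvalues are $\asymp1$. By (S.1) and the moment bounds, applied conditionally on the weights,
$$\Phi_X(B_0B_0^\top)A_0=\sqrt{p_1}\,UMZ_1+O_p\big(1+\sqrt{p_1/T}\big).$$
Lemma S1(2) gives $a_1\lesssim T^{-1/2}+p_1^{-1/2}$ and $U^\top A_1=\operatorname{pol}(MZ_1)+o_p(1)$. In the same way,
$$\Psi_X(A_1A_0^\top)B_0=\lambda V\Psi_F(U^\top A_1Z_1^\top)Z_2+O_p\big(1+\lambda/\sqrt T\big).$$
Here the argument occupied by $A_1$ ranges over all of $\mathbb R^{p_1}$, so its dependence on the data causes no difficulty.

For $M\succ0$ and any $H$ we have the identity
$$\operatorname{pol}(MH)H^\top=(MHH^\top M)^{1/2}M^{-1}.\tag{S.6}$$
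The maps $(\Phi_F,\Psi_F)$ are tight and independent of $(Z_1,Z_2)$. Every subsequential weak limit sends positive definite matrices to positive definite matrices. The law of $Z_1Z_1^\top$ is invariant under orthogonal conjugation. So by (S.6) and Lemma S4(1), every weak limit of $\Psi_F(U^\top A_1Z_1^\top)$ is almost surely invertible. Its least singular value is therefore $\gtrsim1$, and Lemma S1(2) gives $b_1\lesssim T^{-1/2}+\lambda^{-1}$.

*Later iterations.* Since $a_1+b_1+\eta/\lambda=o_p(1)$, Proposition S1 applies at all $s\ge1$ on one event whose probability tends to one.

If $m_2=k_2$, then $\|P_{B_s}-P_V\|=b_s$. If $m_1=k_1$, then $\|P_{A_s}-P_U\|=a_s$, and $J=JP_{A_s}$ gives $\|J-P_U\|\le a_s+\|JU-U\|$. In the overestimated cases we bound these norms by 2. Put $e_s=a_s+b_s$. By (S.4) and (S.5), the quantities in Proposition S1 satisfy
$$r_1(P_{B_s})\le\varepsilon_1+\rho e_s,\qquad r_2(P_{A_s})+r_2(J)\le\varepsilon_2+\rho(e_s+\varepsilon_1).$$
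The random variables $\rho,\varepsilon_1,\varepsilon_2$ do not depend on $s$, and
$$\rho\lesssim\frac1{\sqrt T}+\frac1{p_1p_2},\qquad\varepsilon_1\lesssim\frac1{\sqrt{Tp_2}}+\frac1{p_1p_2}+\frac{\mathbf 1\{m_2>k_2\}}{\sqrt{Tp_1}},$$
with the symmetric bound for $\varepsilon_2$.

Part (1) of the proposition now gives $e_s\le C(\varepsilon_1+\varepsilon_2)+(C\rho)^{s-1}e_1$. Substituting this into parts (1) and (2),
$$d_{1,s}\le C(\varepsilon_1+\rho\varepsilon_2)+\{C(\rho+e_1)\}^s,$$
and symmetrically for $d_{2,s}$. This proves the first assertion. Bound (3.1) follows from Proposition S1(3) and (S.3). ∎

### S1.2 Proof of Theorem 3.2 and Corollary 3.1

The corollary follows from the theorem and (S.3).

For the theorem it suffices to treat deterministic sequences of data, indexed by $n$, that satisfy (3.2) and the bounds of Assumption 3.4. Indeed, if the conditional failure probability did not tend to zero uniformly over such data, we could select a bad deterministic sequence. From now on all randomness comes from $W=(W_1,W_2)$.

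The iteration is invariant under rescaling of the data, so we assume $\eta\le1$ and $\lambda^2\ge p^\epsilon\sqrt{pp_2}$. By Proposition S1(3), it is enough to show that every subsequence has a further subsequence along which
$$a_s+b_s=o_p(1)\quad\text{for some }1\le s\le s_\epsilon-2.\tag{S.7}$$
We pass to subsequences without further comment. In particular $\Phi_F\to\Phi$ and $\Psi_F\to\Psi$. For $Q\succeq0$, the eigenvalues of $\Phi(Q)$ and of $\Psi(Q)$ lie between $\kappa^{-1}\operatorname{tr}Q$ and $\kappa\operatorname{tr}Q$. We realize the weights on one probability space so that $U^\top W_1$ and $V^\top W_2$ do not depend on $n$. Write $U_1=U$ and $U_2=V$.

For a matrix function $f=f_n(W)$ and deterministic $r=r_n$, write $\operatorname{osc}(f)\lesssim r$ if the following holds. For each $\delta>0$ there are a constant $C$ and sets of probability at least $1-\delta$ such that, for large $n$ and all $w,w'$ in the $n$th set,
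$$\|f(w)-f(w')\|\le Cr(1+\|w-w'\|_F).$$
This holds whenever $f=O_p(r)$. Such bounds add under sums and under products of $O_p(1)$ factors, and Lipschitz maps preserve them.

Call $(A,B)$ *regular*, with deterministic levels $\alpha_1,\alpha_2>0$, if up to right orthogonal factors $A=Y_1Q_1$ and $B=Y_2Q_2$, where:

- **(R1)** $\|Y_i\|\lesssim1$ and $\operatorname{osc}(Y_i)\lesssim\alpha_i$. The matrix $Y_i$ is odd in $W_i$ and even in the other weight matrix, and $Q_i$ is even in both.
- **(R2)** $U_i^\top Y_i/\alpha_i\to H_i$ in probability, and $(H_1,H_2)$ has a Lebesgue density.
- **(R3)** $Q_i=L_iS_i$, where $L_i$ is a deterministic $m_i\times m_i$ matrix with $\|L_i^{-1}\|=O(1)$ and $\|Y_iL_i\|\lesssim1$. Moreover $S_i=I+o_p(1)$, and $\operatorname{osc}(S_i)\lesssim h_i:=\alpha_i\|L_i\|\to0$.
- **(R4)** $x:=\min(\lambda^2\alpha_2^2,\lambda^2\alpha_1\alpha_2)\to\infty$, and $Y_1^\top\Xi_{ij}Y_2=o_p(\lambda\alpha_1\alpha_2)$ for all $i,j$.

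For these representatives, $\|U^\top A\|$ and $\operatorname{osc}(A)$ are $\lesssim h_1$, while $\|V^\top B\|$ and $\operatorname{osc}(B)$ are $\lesssim h_2$. Also $\alpha_i\lesssim h_i$.

The initial pair is regular with $Q_i=I$, $\alpha_i=p_i^{-1/2}$ and $x\ge p^\epsilon$. For the last part of (R4), note that $\lambda\alpha_2\to\infty$ and
$$\mathbb E\|A_0^\top\Xi_{ij}B_0\|_F^2=m_1m_2\|\Xi_{ij}\|_F^2/(p_1p_2)\le C\alpha_1^2.$$

We now apply one iteration to a regular pair. We show that either the new pair is regular with much larger levels, or one more iteration gives (S.7).

**Step 1: the row update.** Put $Y_1'=\Phi_X(BB^\top)Y_1$, so that $A'=\operatorname{pol}(Y_1'Q_1)$. Assume $L_2L_2^\top/\|L_2\|^2\to\Lambda_2$, and set
$$\sigma_1=\lambda^2h_2^2\alpha_1,\qquad M=\Phi(H_2\Lambda_2H_2^\top),\qquad H_1'=MH_1.$$
Since $\Lambda_2\ne0$, the matrix $M$ is almost surely positive definite. Hence $(H_1',H_2)$ has a density.

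Term I of $Y_1'$ equals $\sigma_1U(H_1'+o_p(1))$. Term II is $o_p(\sigma_1)$ by (R4). Term III is $O_p(\lambda h_2\alpha_1)=o_p(\sigma_1)$. Term IV is $O_p(1)$, is odd in $W_1$, and has oscillation $\lesssim\alpha_1+h_2=o(\sigma_1)$. Apply Lemma S2(1) to $U^\top\mathrm{IV}$ and Lemma S2(2) to $N_1=P_U^\perp\mathrm{IV}$. This gives, for $i=1$,
$$\begin{gathered}Y_i'=\sigma_iU_iH_i'+N_i+o_p(\sigma_i),\qquad\operatorname{osc}(Y_i')\lesssim\sigma_i,\\ U_i^\top N_i=0,\qquad\|N_i\|\lesssim1,\qquad|N_i|=D_i+o_p(\sigma_i),\end{gathered}\tag{S.8}$$
where $D_i\succeq0$ is deterministic and bounded. Whenever (S.8) holds, define
$$\tilde D_i=D_i/\sigma_i,\qquad\beta_i=\frac{\sigma_i}{1+\sigma_i},\qquad h_i'=\frac1{1+\nu_{\min}(\tilde D_i)}\gtrsim\beta_i.$$
Along a subsequence, either $h_i'\to0$ or $h_i'\asymp1$. From (R4) and $\sigma_1\gtrsim\lambda^2\alpha_2^2\alpha_1$ we get
$$\lambda\beta_1\to\infty,\qquad\lambda^2\alpha_1\beta_1\to\infty.\tag{S.9}$$

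If $h_i'\to0$, then $|Y_i'D_i^{-1}|=I+o_p(1)$ and $\operatorname{osc}(Y_i'D_i^{-1})\lesssim h_i'$. In that case put
$$L_i'=D_i^{-1},\qquad S_i'=|Y_i'D_i^{-1}|^{-1}.\tag{S.10}$$
The columns of $Y_i'L_i'S_i'$ form an orthonormal basis of the span of $Y_i'$, and this representation satisfies (R1) and (R3) at level $\sigma_i$.

**Step 2: the matrix $J$.** Put $Y=Y_1'/\sigma_1$ and $G=\operatorname{pol}(YQ_1)Q_1^\top$, so that $J=GY_1^\top$. With $\mathcal G$ as in Lemma S3, let
$$\bar\Omega=\mathcal G(\tilde D_1^2+I,\,L_1L_1^\top),\qquad\omega=\|\bar\Omega\|,$$
and assume $\bar\Omega/\omega\to\Lambda_1$. We have $\tilde D_1^2+I\preceq C\beta_1^{-2}I$ and $L_1L_1^\top\succeq cI$. Monotonicity of $\mathcal G$ therefore gives
$$\omega\gtrsim\beta_1\|L_1\|\gtrsim\beta_1,\qquad\omega\gtrsim h_1'.\tag{S.11}$$

Choose deterministic $\tau\to0$ so slowly that the errors in (S.8) are $o_p(\tau\sigma_1)$. Then, uniformly over unit vectors $z$,
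$$\|Yz\|=(\|H_1'z\|^2+\|\tilde D_1z\|^2)^{1/2}+o_p(\tau).$$
Write $\approx$ if each side is at most $1+o_p(1)$ times the other in the positive semidefinite order. Then
$$Y^\top Y+\tau^2I\approx H_1'^\top H_1'+\tilde D_1^2+\tau^2I,\qquad Q_1Q_1^\top\approx L_1L_1^\top.$$
Define
$$\tilde\Omega(H)=\mathcal G(H^\top H+\tilde D_1^2+\tau^2I,\,L_1L_1^\top),\qquad\Pi_n(H)=\omega^{-1}H\tilde\Omega(H)H^\top.$$

Apply Lemma S3 to $(Y,Q_1)$. Its matrices satisfy $\Omega_1\preceq(1+o_p(1))\bar\Omega$ and $\Omega_\tau\approx\tilde\Omega(H_1')\preceq\bar\Omega/\tau$. Hence
$$\|U^\top G\|\lesssim\omega,\qquad U^\top GY^\top U=U^\top Y\Omega_\tau Y^\top U+o_p(\omega).\tag{S.12}$$
Both sides of the second relation are $O_p(\omega)$, so replacing $\Omega_\tau$ by $\tilde\Omega(H_1')$ costs $o_p(\omega)$. Replacing $U^\top Y$ by $H_1'$ then costs $o_p(\tau)\,\omega/\tau=o_p(\omega)$. Finally, $U^\top Y_1=\alpha_1(M^{-1}U^\top Y+o_p(1))$. We conclude that
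$$U^\top JU=\alpha_1\omega\{\Pi_n(H_1')M^{-1}+o_p(1)\}.\tag{S.13}$$

We need three properties of $\Pi_n$.

- It is *equivariant*, meaning that $\Pi_n(OH)=O\Pi_n(H)O^\top$ for all orthogonal $O$.
- It satisfies $\|\Pi_n(H_1')\|\asymp1$. The upper bound follows from (S.12). The lower bound follows from $\tilde\Omega(H)\succeq(1+\|H\|^2)^{-1/2}\bar\Omega$, because $H_1'\Lambda_1\neq0$ almost surely.
- If $h_1'\to0$, then $\tilde\Omega(H_1')\approx\bar\Omega$, so $\Pi_n(H_1')\to H_1'\Lambda_1H_1'^\top$ in probability.

We also claim that
$$\operatorname{osc}(J)\lesssim h_1+h_1'.\tag{S.14}$$
This is trivial if $h_1'\asymp1$. If $h_1'\to0$, then
$$A'=(Y_1'L_1'S_1')\operatorname{pol}\{S_1'^{-1}(D_1L_1)S_1\}.$$
The first factor has oscillation $\lesssim h_1'$. Lemma S1(3), applied to two values of $W$, bounds the oscillation of the second by $h_1+h_1'$, whatever the condition number of $D_1L_1$. This proves (S.14).

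**Step 3: the column update.** Put $Y_2'=\Psi_X(J)Y_2$, which has the same span as $B'$, and set
$$\sigma_2=\lambda^2\alpha_1\alpha_2\omega,\qquad H_2'=\Psi\{\Pi_n(H_1')M^{-1}\}H_2.$$
By Lemma S4(2), all $k_2$ singular values of $H_2'$ are $\asymp1$.

By (S.13), term I of $Y_2'$ is $\sigma_2V(H_2'+o_p(1))$. Term II is $o_p(\sigma_2)$ by (R4) and (S.12), since $U^\top J=(U^\top G)Y_1^\top$. Term III is $O_p(\lambda h_1\alpha_2)=O_p(\sigma_2/(\lambda\beta_1))=o_p(\sigma_2)$. Term IV is $O_p(1)$ and odd in $W_2$. By (S.14) its oscillation is $\lesssim h_1+h_1'+\alpha_2$, and (S.9) and (S.11) give
$$\frac{h_1+h_1'+\alpha_2}{\sigma_2}\lesssim\frac1{(\lambda\alpha_2)(\lambda\beta_1)}+\frac1{\lambda^2\alpha_1\alpha_2}+\frac1{\lambda^2\alpha_1\beta_1}\to0.$$
Lemma S2 now yields (S.8) for $i=2$. The last display also shows $\sigma_2\gg\alpha_2$, so $\lambda\beta_2\to\infty$.

If $h_1'\to0$, we replace $H_2'$ by its limit $\Psi(H_1'\Lambda_1H_1'^\top M^{-1})H_2$. Then $(H_1',H_2')$ has a density by Lemma S4(3).

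**Step 4: growth while the pair stays regular.** Suppose $h_1'\to0$ and $h_2'\to0$. Then (S.10) and Step 3 give (R1)–(R3) for $(A',B')$ at levels $\sigma_1,\sigma_2$. Lemma S2(1) gives $Y_1'^\top\Xi_{ij}Y_2'=O_p(\sigma_1+\sigma_2)$. Since $\lambda\sigma_i\to\infty$, condition (R4) holds too. Moreover,
$$\sigma_1\gtrsim x\alpha_1,\qquad\sigma_2\gtrsim\lambda^2\alpha_1\alpha_2\sigma_1\gtrsim x^2\alpha_2,$$
so the new value of $x$ is $\gtrsim x^4$.

If this case occurs in each of the first $s$ iterations, the second level after them is $\gtrsim p^{(4^s\epsilon-1)/2}$. The levels of a regular pair tend to zero, so $4^s\epsilon<1$. Hence, at some iteration numbered at most $\lceil\log_4(1/\epsilon)\rceil$, a regular pair produces $\max(h_1',h_2')\asymp1$. We consider that iteration from now on.

**Step 5: the new projections.** Let $i=1$, or let $i=2$ and $h_1'\to0$. In both cases $H_i'$ has a density and does not depend on $n$. We claim that
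$$U_i^\top P_{Y_i'}U_i=h_i'^2\{K_{i,n}(H_i')+o_p(1)\},\tag{S.15}$$
where $K_{i,n}$ is equivariant, positive semidefinite and almost everywhere nonzero, and $\|K_{i,n}(H_i')\|\asymp1$.

Assume that the eigenvectors of $\tilde D_i$ converge and that its eigenvalues converge in $[0,\infty]$. Let $\mathcal Z$ be the span of the limiting eigenvectors with limiting eigenvalue zero.

If $\dim\mathcal Z\ge k_i$, then $h_i'\to1$, and $H_i'$ almost surely maps $\mathcal Z$ onto $\mathbb R^{k_i}$. Multiply (S.8) on the right by the corresponding eigenvectors of $\tilde D_i$ and apply Lemma S1(2). This gives (S.15) with $K_{i,n}=I$.

If $\dim\mathcal Z<k_i$, then $H_i'$ is almost surely injective on $\mathcal Z$. The least eigenvalue of $H_i'^\top H_i'+\tilde D_i^2$ is then $\gtrsim\max\{1,\nu_{\min}^2(\tilde D_i)\}\asymp h_i'^{-2}$. By (S.8), this matrix is $\approx Y_i'^\top Y_i'/\sigma_i^2$. So (S.15) holds with
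$$K_{i,n}(H)=h_i'^{-2}H(H^\top H+\tilde D_i^2)^+H^\top,$$
and $\|K_{i,n}(H_i')\|\lesssim1$. For the lower bound, use $H^\top H+\tilde D_i^2\preceq(1+\|H\|^2)(I+\tilde D_i^2)$ and $\|(I+\tilde D_i^2)^{-1}\|\asymp h_i'^2$.

We also record that
$$\nu_{\min}(U^\top A')\gtrsim\beta_1,\tag{S.16}$$
because $P_{A'}\succeq Y_1'Y_1'^\top/\|Y_1'\|^2$ and $\|Y_1'\|\lesssim1+\sigma_1$.

**Step 6: one more iteration.** If $h_1'\asymp1$, then $\sigma_2\gtrsim x\to\infty$ by (S.11), and Lemma S1(2) gives $V^\top P_{B'}V=I+o_p(1)$. Otherwise $h_1'\to0$ and $h_2'\asymp1$, and (S.15) applies with $i=2$. In either case,
$$\Phi_F(V^\top P_{B'}V)=M_n+o_p(1).$$
Here $M_n$ equals $\Phi(I)$ in the first case and is a function of $H_2'$ in the second. Its eigenvalues are $\asymp1$, and its condition number is at most $\kappa^2$.

Let $(A'',B'')$ be the next iterate. By (S.1),
$$\Phi_X(P_{B'})A'=\lambda^2U\Phi_F(V^\top P_{B'}V)U^\top A'+O(\lambda).$$
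By (S.9) and (S.16), Lemma S1(2) applies with $\delta=o_p(1)$. Thus $\|P_{A''}^\perp U\|=o_p(1)$. Together with (S.6) and (S.15), the same lemma gives
$$U^\top A''A'^\top U=h_1'\big\{(M_nK_{1,n}(H_1')M_n)^{1/2}M_n^{-1}+o_p(1)\big\}.$$
Lemma S4(2) now shows that $\nu_{\min}\{\Psi_F(U^\top A''A'^\top U)\}\gtrsim h_1'$.

Put $\bar Y=Y_2'/(1+\sigma_2)$. Then $\|\bar Y\|\lesssim1$, $\operatorname{osc}(\bar Y)\lesssim\beta_2$, and the singular values of $V^\top\bar Y$ are $\asymp\beta_2$. Also
$$\|A'^\top\Xi_{ij}\bar Y\|\lesssim h_1'+\beta_2.$$
This is trivial if $h_1'\asymp1$. Otherwise it follows from Lemma S2(1), applied with the representative (S.10).

The columns of $\Psi_X(A''A'^\top)\bar Y$ lie in the span of $B''$. Term I of this matrix has $k_2$ singular values $\gtrsim\lambda^2h_1'\beta_2$. The other three terms are
$$O_p\{\lambda(h_1'+\beta_2)+\lambda h_1'\beta_2+1\}=o_p(\lambda^2h_1'\beta_2),$$
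because $\lambda h_1'\to\infty$ and $\lambda\beta_2\to\infty$. Lemma S1(2) gives $\|P_{B''}^\perp V\|=o_p(1)$. This proves (S.7). ∎

### S1.3 Proof of Theorem 3.3

*Part (1).* Let $Z_1,\dots,Z_T$ be $p_1\times p_2$ matrices with independent $N(0,1)$ entries. Regress the time series of each entry on the $k_1k_2$ factor series, and call the residual matrices $\tilde Z_t$. Put $E_t=P_U^\perp\tilde Z_tP_V^\perp$. The errors form an orthogonal projection of a standard Gaussian vector, so Assumption 3.3 holds. Every $\Xi_{ij}$ vanishes, and hence so do terms II and III of (S.1).

Fix a small $\delta>0$. After a rotation in time, the errors consist of at least $T-k_1k_2$ independent copies of $P_U^\perp Z_1P_V^\perp$, followed by zeros. Bernstein's inequality and a union bound over nets of total size $e^{Cp}$ show that, for large $C_0$ and with probability tending to one,
$$\big|\langle a^\top E_tb\;a'^\top E_tb'\rangle-(a^\top P_U^\perp a')(b^\top P_V^\perp b')\big|\le\delta$$
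for all unit vectors $a,a',b,b'$.

Write $u=\|U^\top A\|$ and $v=\|V^\top B\|$. Suppose that $u$, $v$, $\|A^\top A-I\|$ and $\|B^\top B-I\|$ are at most $\delta$. Term IV of the row update is $m_2A+O(\delta)$ and is orthogonal to $U$. Term I has norm at most $C\lambda^2uv^2$. If this bound is at most $\delta$, then $A'=A+O(\delta)$ has orthonormal columns and
$$u'\le2C\lambda^2uv^2.$$
Term IV of the column update is then $m_1B+O(\delta)$ and is orthogonal to $V$. Term I has norm at most $C\lambda^2uu'v$. If this is at most $\delta$, then $B'$ has orthonormal columns and
$$v'\le2C\lambda^2uu'v.$$

Take $C_1\ge\max(1,\sqrt{2C})$, and define $x_0=C_1\lambda u_0$, $x_1=C_1\lambda v_0$ and $x_{j+2}=x_jx_{j+1}$. If $\sup_jx_j\le\delta\lambda$, induction verifies all the conditions above and gives
$$C_1\lambda u_s\le x_{3s},\qquad C_1\lambda v_s\le x_{3s+1}.$$

Solving the recursion, $\log x_j=g_1\gamma^{-j}+g_2(-\gamma)^j$, where
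$$e^{\sqrt5g_1}=x_1x_0^\gamma\lesssim(\lambda^2/p_*)^{1/(2\gamma)}\to0.$$
Let $g_1<0$ and $j\ge2$. If $g_2(-\gamma)^j\ge0$ then $x_j\le x_{j-2}$, and otherwise $x_j\le e^{g_1}$. Hence $\sup_jx_j\le\max(x_0,x_1,e^{g_1})=o_p(\lambda)$, which proves part (1).

*Part (2).* As in S1.2, take the data to be deterministic. Absorb $\langle F_t^2\rangle^{1/2}$ into $\lambda$, and rescale so that $\eta\le1$, $\lambda\le p$ and $\lambda^2/p_*\to\infty$. Consider the trilinear form
$$\mathcal X(a,b,g)=T^{-1/2}\sum_tg_t\,a^\top X_tb.$$
Put $y_0=W_1$ and $y_1=W_2$. Let $y_{j+2}$ be the vector obtained by contracting $\mathcal X$ with $y_j$ and $y_{j+1}$. For $s\ge1$, the iterates $A_s$ and $B_s$ are the normalizations of $y_{3s}$ and $y_{3s+1}$.

Put $\mu_{j+2}=\|y_{j+2}\|/(\|y_j\|\|y_{j+1}\|)$. This is the value of $\mathcal X$ at the normalizations of $y_j,y_{j+1},y_{j+2}$, so $\mu_j$ is nondecreasing. Since $\eta\le1$, we have $a_s\le1/\mu_{3s}$ and $b_s\le1/\mu_{3s+1}$.

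Let $f_0=0,f_1=1,\dots$ be the Fibonacci numbers. Let $N=O(\log\log p)$ be the least integer with $f_{N+1}\ge\log p$. Choose $K\to\infty$ with $K^2=o(\lambda/\sqrt{p_*})$. By Proposition S1(3), it suffices to show that $\mathbb P(\mu_N\le K)\to0$. On that event, induction gives
$$K\|y_N\|\le(K\|W_1\|)^{f_{N-1}}(K\|W_2\|)^{f_N}.\tag{S.17}$$

Let $y_j^*$ be the same sequence started from $(U,V)$. All its ratios $\mu_j$ are at least $\lambda-1$, so $\|y_N^*\|\ge(\lambda-1)^{f_{N+1}-1}$.

The vector $y_N$ is a bihomogeneous polynomial of degrees $(f_{N-1},f_N)$ in $(W_1,W_2)$. Condition on $P_U^\perp W_1$ and $P_V^\perp W_2$. Then $y_N^\top y_N^*/\|y_N^*\|$ is a polynomial in the independent standard normal variables $z_1=U^\top W_1$ and $z_2=V^\top W_2$. Its coefficient of $z_1^{f_{N-1}}z_2^{f_N}$ is $\|y_N^*\|$.

Pólya's (1928) theorem states that a monic polynomial of degree $d\ge1$ has modulus at most $\delta^d$ on a subset of $\mathbb R$ of measure at most $4\delta$. Apply it with $\delta=1/K$, first in $z_2$ to the leading coefficient in $z_1$, and then in $z_1$. With probability at least $1-4/K$,
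$$\|y_N\|\ge K^{-f_{N+1}}(\lambda-1)^{f_{N+1}-1}.$$
Combine this with (S.17) and take $f_{N+1}$th roots. We have $\lambda\le p$, $|f_N/f_{N+1}-\gamma|\le1/f_{N+1}\le1/\log p$, and $\|W_i\|\le2\sqrt{p_i}$ with probability tending to one. Therefore $\lambda-1\le CK^2\sqrt{p_*}$, which contradicts the choice of $K$. ∎

### S1.4 Proof of Theorem 3.4

The preceding proofs show that Proposition S1(2) applies at all the stated iterations, with probability tending to one. The $k_i$ leading eigenvalues are thus of order $\lambda^2$, and the others are at most $C\eta^2$. Now $\theta\to0$, while $\eta^2/\lambda^2=o_p(\theta)$ by (S.4) or (3.2). ∎

## S2 Propositions and Lemmas

**Lemma S1.** *(1) Let $x,y$ be unit vectors and $\mu>0$. If $\|Yy-\mu x\|$ and $\|Y^\top x-\mu y\|$ are at most $\delta\mu$, then $\|\operatorname{pol}(Y)y-x\|$ and $\|\operatorname{pol}(Y)^\top x-y\|$ are at most $3\delta$.*

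*(2) Let $Y=UZ+N$, where $U$ has $k$ orthonormal columns, $Z$ has rank $k$, and $\|N\|\le\delta\nu_{\min}(Z)$. Then $\|P_Y^\perp U\|\le\delta$ and $\|U^\top\operatorname{pol}(Y)-\operatorname{pol}(Z)\|\le3\sqrt k\,\delta$.*

*(3) (Li, 1997.) For invertible square matrices $K,S,S'$,*
$$\|\operatorname{pol}(SKS')-\operatorname{pol}(K)\|_F\le\|S-I\|_F+\|S^{-1}-I\|_F+\|S'-I\|_F+\|S'^{-1}-I\|_F.$$

*Proof of (1) and (2).* The matrix sign function, with $\operatorname{sign}(0)=0$, sends $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ to the same block matrix with $\operatorname{pol}(Y)$ in place of $Y$. Apply the inequality $|\operatorname{sign}(t)-1|\le2|t-\mu|/\mu$ to this matrix and the vector $(x,y)$. This gives (1). For (2), use $U=(Y-N)Z^+$, and apply (1) to each singular pair of $UZ$. ∎

The next result is a local contraction argument of the kind used by Zhang and Xia (2018) and Han et al. (2024). It needs no eigenvalue gap at position $m_i$.

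**Proposition S1.** *Let the eigenvalues of $\Phi_F(I)$ and $\Psi_F(I)$ lie in $[\kappa_0^{-1},\kappa_0]$. There are constants $c_0,C>0$, depending only on $\kappa_0,m_1,m_2$, with the following property. Let $s\ge1$, $(A,B)=(A_s,B_s)$ and $J=A_{s+1}A_s^\top$, and suppose $a_s+b_s+\eta/\lambda\le c_0$. Put*
$$\begin{aligned}r_1(Q)&=\lambda^{-1}(\xi_1+\zeta\|QV-V\|)+\lambda^{-2}(\|\Phi_E(Q)U\|+\eta^2a_s),\\r_2(Q)&=\lambda^{-1}(\xi_2+\zeta\|QU-U\|)+\lambda^{-2}(\|\Psi_E(Q)V\|+\eta^2b_s).\end{aligned}$$

*(1) We have $a_{s+1}\le Cr_1(P_B)$, $\|JU-U\|\le C\{a_s+r_1(P_B)\}$ and $b_{s+1}\le Cr_2(J)$.*

*(2) We have $d_{1,s}\le a_s+Cr_1(P_B)$ and $d_{2,s}\le b_s+Cr_2(P_A)$. The $k_1$ leading eigenvalues of $\langle\hat F_{t,s}\hat F_{t,s}^\top\rangle$ lie in $[\lambda^2/C,C\lambda^2]$, and the others are at most $C\eta^2$. The same holds on the column side.*

*(3) If $\eta/\lambda$ is sufficiently small, the hypothesis holds at all later iterations, and (3.3) holds from iteration $s+2$ on.*

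*Proof.* By (S.2), each $r_i$ in the statement is at most $C\eta/\lambda$. Put $M=\Phi_X(P_B)$. By (S.1), $M=\lambda^2\{U\Phi_F(I)U^\top+O(c_0)\}$ and
$$MP_AU=UK+N,\qquad N=\langle E_tP_BX_t^\top\rangle P_AU,\tag{S.18}$$
where $K=\lambda^2\{\Phi_F(I)+O(c_0)\}$ and $\|N\|\le C\lambda^2r_1(P_B)$. The columns of $MP_AU$ lie in the span of $A_{s+1}$, so Lemma S1(2) bounds $a_{s+1}$.

Put $\delta=a_s+r_1(P_B)$. From (S.18), $\|P_U^\perp MU\|\le C\lambda^2\delta$. Let $z$ be a unit eigenvector of $U^\top MU$ with eigenvalue $\mu$, which is of order $\lambda^2$, and put $u=Uz$. Both $MP_Au$ and $P_AMu$ equal $\mu u+O(\lambda^2\delta)$. Since $A$ is a partial isometry, $J=\operatorname{pol}(MP_A)$. Lemma S1(1) therefore gives $\|JU-U\|\le C\delta$.

It follows that $\Psi_X(J)P_BV=VK'+N'$, with $K'=\lambda^2\{\Psi_F(I)+O(c_0)\}$ and $\|N'\|\le C\lambda^2r_2(J)$. This bounds $b_{s+1}$ and proves (1).

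For (2), the matrix $\tilde M=P_AMP_A$ has the same nonzero eigenvalues as $\langle\hat F_{t,s}\hat F_{t,s}^\top\rangle$, and its $k_1$ leading eigenvectors span the same space as $\hat U_s$. Weyl's inequality bounds the leading eigenvalues. For a unit vector $z$ orthogonal to the columns of $P_AU$,
$$z^\top\tilde Mz=z^\top P_A\Phi_E(P_B)P_Az\le m_2\eta^2,$$
which bounds the others. Now multiply (S.18) on the left by $P_{\hat U_s}^\perp P_A$. With $Z=P_{\hat U_s}^\perp P_AU$ we get $\|ZK\|\le m_2\eta^2\|Z\|+\|N\|$. Hence $\|Z\|\le Cr_1(P_B)$, and $d_{1,s}\le a_s+\|Z\|$. The column side is symmetric.

For (3), part (1) and induction give $a_{s'}+b_{s'}\le C\eta/\lambda$ for all $s'\ge s+1$. At these iterations $\|JU-U\|\le C\eta/\lambda$ as well, so each $r_i$ is at most $C(\xi_i/\lambda+\eta^2/\lambda^2)$. Parts (1) and (2) then give (3.3). ∎

**Lemma S2.** *Let $\operatorname{osc}(f)\lesssim r$.*

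*(1) If $f$ has fixed dimensions and is odd in $W_1$ or in $W_2$, then $f=O_p(r)$.*

*(2) If $f$ has a fixed number of columns and $\|f\|\lesssim1$, then $|f|=D+O_p(r)$ for a bounded deterministic sequence $D\succeq0$.*

*Proof.* Gaussian concentration (Ledoux, 2001) states that for each $\delta>0$ there is an $L$, independent of the dimension, such that the $L$-neighborhood of any set of standard Gaussian measure at least $1/4$ has measure at least $1-\delta$.

Let $f$ be scalar with median $m$, and let $\delta\le1/4$. Intersect each of $\{f\le m\}$ and $\{f\ge m\}$ with the set in the definition of oscillation, and apply the concentration statement to both intersections. This gives $|f-m|\le Cr(1+L)$ with probability at least $1-3\delta$.

An odd function has median zero, which proves (1). For (2), use the inequality $\||Y|-|Y'|\|_F\le\sqrt2\|Y-Y'\|_F$ of Araki and Yamagami (1981), which gives $\operatorname{osc}(|f|)\lesssim r$. Take $D$ to be the projection of the matrix of entrywise medians of $|f|$ onto the positive semidefinite cone. ∎

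For $\Gamma,S\succ0$, let $\mathcal G(\Gamma,S)$ be the unique positive definite solution of $\Omega\Gamma\Omega=S$. This is the matrix geometric mean of $\Gamma^{-1}$ and $S$. If $S=QQ^\top$ with $Q$ square, then
$$\mathcal G(\Gamma,S)=Q(Q^\top\Gamma Q)^{-1/2}Q^\top=\Gamma^{-1/2}(\Gamma^{1/2}S\Gamma^{1/2})^{1/2}\Gamma^{-1/2}.$$
The square root is operator monotone, so $\mathcal G$ is decreasing in $\Gamma$ and increasing in $S$. Also $\mathcal G(a\Gamma,bS)=\sqrt{b/a}\,\mathcal G(\Gamma,S)$ for $a,b>0$.

**Lemma S3.** *Let $Y$ have $m$ columns and let $Q$ be invertible. Put $G=\operatorname{pol}(YQ)Q^\top$ and $\Omega_\tau=\mathcal G(Y^\top Y+\tau^2I,QQ^\top)$. For $0<\tau\le1$,*
$$\|G-Y\Omega_1\|\le\sqrt m\,\|\Omega_1\|,\qquad\|GY^\top-Y\Omega_\tau Y^\top\|\le m\tau\|\Omega_1\|.$$

*Proof.* For $0<t<\tau$, put $\Gamma=Y^\top Y+t^2I$ and $\Delta=\Omega_t-\Omega_\tau\succeq0$. Subtracting the equations that define $\Omega_t$ and $\Omega_\tau$ gives
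$$\Delta\Gamma\Delta+\Delta\Gamma\Omega_\tau+\Omega_\tau\Gamma\Delta=(\tau^2-t^2)\Omega_\tau^2.$$
Multiply by $\Omega_\tau^{-1}$ and take traces to obtain
$$\|Y\Delta\|_F^2/\|\Omega_\tau\|+2\operatorname{tr}(Y\Delta Y^\top)\le m\tau^2\|\Omega_\tau\|.$$
The matrix $Y\Omega_tQ^{-\top}$ is the upper block of $\operatorname{pol}\binom{YQ}{tQ}$, and its columns lie in the span of $Y$. By Lemma S1(2) it tends to $\operatorname{pol}(YQ)$ as $t\to0$, so $Y\Omega_t\to G$. Taking $\tau=1$ gives the first bound. The second follows from $\Omega_\tau\preceq\Omega_1/\tau$. ∎

The matrix $J$ is not symmetric in general, so the signal in the column update can be singular. The last lemma shows that this happens only on negligible sets. In it, $(\Phi,\Psi)$ is any limit of the maps $(\Phi_F,\Psi_F)$. For $\Pi\succeq0$ and $M\succ0$, define
$$\mathcal T_1(\Pi,M)=\Psi(\Pi M^{-1}),\qquad\mathcal T_2(\Pi,M)=\Psi\{(M\Pi M)^{1/2}M^{-1}\}.$$

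**Lemma S4.** *(1) Suppose $\Psi(Q)\succ0$ for every $Q\succeq0$ with the same rank as $\Pi$. Then $\mathcal T_1(O\Pi O^\top,M)$ and $\mathcal T_2(O\Pi O^\top,M)$ are invertible for Haar-almost every orthogonal $O$.*

*In (2) and (3), suppose that $\Phi$ and $\Psi$ send every nonzero positive semidefinite matrix to a positive definite matrix.*

*(2) Let $(H,H^*)$ be a fixed random pair with a density. Let $\Pi_n=\Pi_n(H)$ be equivariant, positive semidefinite and almost everywhere nonzero. Let $M_n=M_n(H^*)$ be almost everywhere positive definite, with uniformly bounded condition number. Then*
$$\nu_{\min}\{\mathcal T_1(\Pi_n,M_n)\}\gtrsim\|\Pi_n\|/\|M_n\|,\qquad\nu_{\min}\{\mathcal T_2(\Pi_n,M_n)\}\gtrsim\|\Pi_n\|^{1/2}.$$

*(3) Let $\Lambda_1,\Lambda_2\succeq0$ be nonzero, and let $(H_1',H_2)$ have a density. Put $H_2'=\mathcal T_1\{H_1'\Lambda_1H_1'^\top,\Phi(H_2\Lambda_2H_2^\top)\}H_2$. Then $(H_1',H_2')$ has a density.*

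*Proof.* (1) Write $\Pi=LL^\top$ with $L$ of full column rank, and put $Z=MOL$. Then $(MO\Pi O^\top M)^{1/2}=Z(Z^\top Z)^{-1/2}Z^\top$, so both determinants are real analytic in $O$.

Each connected component of the orthogonal group contains an $O$ for which $O\Pi O^\top$ commutes with $M$. To find it, align the two eigenbases and change the sign of one vector if necessary. At this $O$, both arguments of $\Psi$ are positive semidefinite with the rank of $\Pi$. So neither determinant vanishes identically on either component, and their zero sets are null.

(2) By homogeneity, normalize $\|\Pi\|=\|M\|=1$. With the bound on the condition number, the pairs $(\Pi,M)$ form a compact set. Let $g(c)$ be the supremum over this set of the Haar measure of
$$\big\{O:\ \min_{l=1,2}\nu_{\min}\{\mathcal T_l(O\Pi O^\top,M)\}\le c\big\}.$$
Compactness, continuity, Fatou's lemma and part (1) give $g(c)\to0$ as $c\to0$.

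The standard Gaussian law for $(H,H^*)$ is invariant under $H\mapsto OH$. By equivariance, the normalized bad event therefore has Gaussian measure at most $g(c)$ for every $n$. The actual law is absolutely continuous with respect to the Gaussian law. So the actual probability of the bad event also tends to zero with $c$, uniformly in $n$.

(3) After multiplying $H_2$ and $H_2'$ on the right by a fixed invertible matrix, we may assume $\Lambda_2=\operatorname{diag}(I_r,0)$. Split $H_2=(Z,Z')$ accordingly, fix $H_1'$, and put $\Pi=H_1'\Lambda_1H_1'^\top\ne0$. The map $H_2\mapsto H_2'$ is
$$(Z,Z')\mapsto(f(Z),\,\mathcal T(Z)Z'),\qquad\mathcal T(Z)=\Psi\{\Pi\,\Phi(ZZ^\top)^{-1}\},\quad f(Z)=\mathcal T(Z)Z.$$
By (1) and Fubini's theorem, $\mathcal T(Z)$ is invertible for almost every $(H_1',Z)$.

The rational map $f$ is smooth on $Z\ne0$ and homogeneous of degree $-1$. Since $\operatorname{tr}\{\Psi(Q)Q'\}=\operatorname{tr}\{Q\Phi(Q')\}$, it satisfies
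$$\operatorname{tr}\{Z^\top f(Z)\}=\operatorname{tr}\Pi>0.$$
On the unit sphere, $f/\|f\|_F$ is therefore homotopic to the identity, and hence onto. By homogeneity, $f$ takes every nonzero value. Sard's theorem shows that its Jacobian determinant is not identically zero. Being rational, the determinant is nonzero almost everywhere.

The block triangular Jacobian of $H_2\mapsto H_2'$ is thus nonsingular almost everywhere, so this map preserves absolute continuity. ∎
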